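\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Traces of Tropical Matrix Powers and Complexity of Direct Solutions to Tropical Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
The minimum in a range of tropical optimization problems is expressed through the traces of the first $n$ powers of a matrix of order $n$. We ask how many additions and multiplications these traces require. Straightforward evaluation takes $O(n^{4})$ operations, and a classical rearrangement takes $O(n^{7/2})$. We obtain a recurrence that yields all the traces in $n^{3+o(1)}$ operations in any commutative idempotent semiring. The exponent $3$ is optimal, even if only the spectral radius is wanted and roots are allowed. By contrast, we prove that the diagonal entries of the same powers, of which the traces are the sums, require $\Theta(n^{7/2})$ operations. The results are applied to direct solutions of unconstrained and constrained problems that arise in project scheduling.
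\end{abstract}

\section{Introduction}

One of the oldest results of tropical (idempotent) optimization, due to Cuninghame-Green \cite{CG}, states that the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ over regular vectors $\bm{x}$ is the spectral radius of the matrix $\bm{A}$. For a matrix of order $n$, this radius has the closed form
\begin{equation}
\lambda=\bigoplus_{m=1}^{n}\tr^{1/m}(\bm{A}^{m}).
\label{E-lambda}
\end{equation}
Krivulin \cite{K15} extended the result to more general objective functions and to inequality constraints. In his solutions, the minimum is again built from traces by means of additions, multiplications and roots. Such an expression involves neither comparisons nor iteration to convergence, and holds in all the usual tropical semifields at once.

The evaluation of these expressions is regarded in \cite{K15} as routine. Its cost, however, is considerable. Formula \eqref{E-lambda}, as written, takes $O(n^{4})$ operations, and trace sums of the kind that appear in constrained problems are evaluated in \cite{K18} in $O(n^{5})$ operations. This suggests a question that does not seem to have been examined: what is the least number of operations in which the traces in \eqref{E-lambda} can be found?

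The best bound known to us comes from the baby-step giant-step method of Paterson and Stockmeyer \cite{PS73}, which Preparata and Sarwate \cite{PS78} applied to traces. It gives the diagonals of $\bm{A},\ldots,\bm{A}^{n}$, and hence the traces, in $O(n^{7/2})$ operations in any semiring. Faster methods of conventional algebra rely on subtraction. Karp's formula \cite{Karp} gives $\lambda$ in $O(n^{3})$ operations, but it uses inversion and does not produce the traces.

In graph terms, $\tr\bm{A}^{m}$ is the optimal weight of a closed walk with exactly $m$ arcs. Related problems for paths were studied by Vassilevska Williams, Xi, Xu and Zwick \cite{VXXZ}. They pass through a chain of shrinking random sets of nodes, while enlarging the range of lengths that is kept. We borrow this idea. Their argument needs randomness and elementary optimal paths, whereas a closed-form expression has to account for every closed walk.

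In this paper, we give a fixed sequence of $n^{3+o(1)}$ additions and multiplications that yields all $n$ traces, and show that the exponent cannot be lowered. The sequence is a repeated cubing of a matrix polynomial, from which most entries and most exponents are discarded. The exponents to keep are selected with the algebraic technique of Guruswami, Umans and Vadhan \cite{GUV}. The construction exploits the freedom to start a closed walk at any of its nodes. This freedom turns out to be essential: we prove that the diagonal entries of $\bm{A},\ldots,\bm{A}^{n}$ require $\Omega(n^{7/2})$ operations, so that for them the baby-step giant-step method is optimal. The results are asymptotic, and the factor $n^{o(1)}$ is too large for the recurrence to be of practical use.

The rest of the text runs as follows. Section~\ref{S-pd} fixes the notation and the model of computation. In Section~\ref{S-se}, we construct the sets of exponents. Section~\ref{S-et} presents the recurrence for the traces, and Section~\ref{S-lb} establishes the lower bounds. Section~\ref{S-ao} applies the results to optimization problems.

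\section{Preliminary definitions and results}
\label{S-pd}

We follow the notation of \cite{K15}, where further details can be found.

\subsection{Idempotent semiring and semifield}

Let $\mathbb{X}$ be a commutative semiring with addition $\oplus$, multiplication $\otimes$, zero $\mathbb{0}$ and identity $\mathbb{1}$, in which $x\oplus x=x$ for all $x$. We write $x\leq y$ when $x\oplus y=y$. Both operations are monotone in this order, and $x\oplus y$ is the least upper bound of $x$ and $y$. The sign $\otimes$ is usually omitted.

Whenever the spectral radius or an optimization problem is discussed, $\mathbb{X}$ is assumed to be a linearly ordered semifield in which roots exist. The main example is $\mathbb{R}_{\max,+}$, the set $\mathbb{R}\cup\{-\infty\}$ with $\oplus=\max$ and $\otimes=+$. Operations on indices, exponents and operation counts are the ordinary ones.

\subsection{Matrix algebra}

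Matrix operations and the trace are defined by the usual formulas with $\oplus$ and $\otimes$, and matrix inequalities are entry-wise. For $\bm{A}=(a_{ij})\in\mathbb{X}^{n\times n}$, we put
$$
\Tr(\bm{A})=\tr\bm{A}\oplus\cdots\oplus\tr\bm{A}^{n},
\qquad
\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}.
$$
A vector $\bm{x}$ is regular if it has no zero elements, and then $\bm{x}^{-}$ is the row vector of their inverses.

We call the indices $1,\ldots,n$ nodes, and ordered pairs of nodes arcs. A walk of length $m$ is a sequence of nodes $w_{0},\ldots,w_{m}$, and its weight is $a_{w_{0}w_{1}}\cdots a_{w_{m-1}w_{m}}$. The entry $(\bm{A}^{m})_{uv}$ is the sum of the weights of all walks of length $m$ from $u$ to $v$. Hence $\tr\bm{A}^{m}$ is the sum of the weights of all closed walks of length $m$. The words path and cycle are reserved for walks without repeated nodes, apart from the ends of a cycle.

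\subsection{Programs}

To measure the cost of a closed-form expression, we use straight-line programs, also known as tropical circuits \cite{Jukna}. A \emph{program} is a finite sequence of steps. Each step is an entry of the input, a constant, or an operation $\oplus$ or $\otimes$ on two earlier steps, called its arguments. Some steps are designated as outputs, and the size of the program is the number of operations. A \emph{program with roots} may also raise an earlier step to a positive rational power.

For example, let $s=\lceil\sqrt{n}\rceil$. The matrices $\bm{A}^{j}$ and $\bm{A}^{is}$ for $0\leq i,j\leq s$ are found with $O(s)$ matrix products. After that, each entry
\begin{equation}
(\bm{A}^{is+j})_{vv}=\bigoplus_{u=1}^{n}(\bm{A}^{is})_{vu}(\bm{A}^{j})_{uv}
\label{E-bsgs}
\end{equation}
takes $O(n)$ operations. This is the baby-step giant-step program of size $O(n^{7/2})$.

\section{Sparse sets of exponents}
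\label{S-se}

This section deals with integers only. We assign to each integer a signature that is almost additive and, at the same time, almost uniformly distributed on any large set.

Given $n\geq2$, put $r=\lceil(\log_{2}n)^{1/3}\rceil+5$, take a prime $q$ between $2^{8r^{2}}$ and $2^{8r^{2}+1}$, and denote
$$
\eta=2^{-4r},
\qquad
\ell=\lfloor\log_{q}n\rfloor,
\qquad
M=q^{r}.
$$
Then $q=2^{O(\log^{2/3}n)}$. Using $r^{2}\leq2^{r}$, one verifies that
\begin{equation}
q^{\ell}\leq n,
\qquad
M\geq q^{\ell+5}\geq2n,
\qquad
q\geq(r^{2}/\eta)^{r+3},
\qquad
q\geq2r4^{r}.
\label{I-par}
\end{equation}

Let $\mathbb{F}_{q}$ be the field of residues modulo $q$, and $\zeta$ be a generator of its multiplicative group. For an integer $x$, let $x_{0},\ldots,x_{r-1}$ be the base-$q$ digits of $x\bmod M$, and consider the polynomial $f_{x}(T)=x_{0}+x_{1}T+\cdots+x_{r-1}T^{r-1}$ over $\mathbb{F}_{q}$.

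A \emph{seed} is a pair $(a,b)$ of elements of $\mathbb{F}_{q}$ with $a\ne0$. Given a seed and $0\leq k<r$, the \emph{signature} of $x$ is the vector
$$
\pi_{k}(x)=\bigl(f_{x}(a\zeta^{i})-bf_{x}(a\zeta^{i-1})\bigr)_{i=1}^{k}\in\mathbb{F}_{q}^{k}.
$$
Thus $\pi_{k+1}(x)$ is obtained by appending one coordinate to $\pi_{k}(x)$, and $\pi_{0}(x)$ is the empty vector.

Let $C$ be the set of the $2^{r}$ integers in $[0,M)$ whose digits are all $0$ or $1$. The signature is linear in the digits, and the carries in an addition are $0$ or $1$. Therefore, for any $x$ and $d$, there is $c\in C$ such that
\begin{equation}
\pi_{k}(x+d)=\pi_{k}(x)+\pi_{k}(d)+\pi_{k}(c).
\label{E-carry}
\end{equation}

Denote by $E_{k}$ the set of integers $d$ such that $\pi_{k}(d)+\pi_{k}(c)$ has at most one nonzero coordinate for some $c\in C$. In particular, $0\in E_{k}$. The next statement shows that $E_{k}$ is sparse and remains so under addition.

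\begin{lemma}\label{L-count}
For any seed and $0\leq k<r$, the following statements hold:
\begin{enumerate}
\item If $\pi_{k}(x)$ and $\pi_{k}(y)$ differ in at most one coordinate, then $y-x\in E_{k}$.
\item If $u\geq k+1$ and $t\geq1$, then any $q^{u}$ consecutive integers include at most $2q^{u-k+2t}$ numbers $\pm d_{1}\pm\cdots\pm d_{t}$ with $d_{1},\ldots,d_{t}\in E_{k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows from \eqref{E-carry} with $d=y-x$.

The map $\pi_{k}$ takes at most $2^{r}rq$ values on $E_{k}$. By \eqref{E-carry}, adding or subtracting an element of $E_{k}$ changes the signature by one of at most $2r4^{r}q\leq q^{2}$ fixed vectors. Hence the numbers in question have at most $q^{2t}$ different signatures.

The coefficient of the digit $x_{e}$ in the $i$th coordinate of $\pi_{k}(x)$ is $a^{e}(\zeta^{e}-b)\zeta^{e(i-1)}$. The elements $\zeta^{0},\ldots,\zeta^{k}$ are distinct, and at most one of them equals $b$. By the Vandermonde determinant, $\pi_{k}$ has rank $k$ as a function of $x_{0},\ldots,x_{k}$. It therefore takes each value exactly $q$ times on every block of $q^{k+1}$ consecutive integers that starts at a multiple of $q^{k+1}$. It remains to note that $q^{u}$ consecutive integers meet at most $2q^{u-k-1}$ such blocks.
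\end{proof}

For a nonempty set $G$ of integers from $[0,M)$, let $\Delta_{k}(G)$ be the total variation distance between the distribution of $\pi_{k}(x)$, for $x$ uniform in $G$, and the uniform distribution on $\mathbb{F}_{q}^{k}$.

The following result says that the signature is a randomness extractor. The first half of its proof is the polynomial argument of \cite{GUV} for Reed--Solomon condensers, and the second half is a standard use of small-bias sets \cite{AGHP}. We give the details, since we need this particular form.

\begin{lemma}\label{L-ext}
Let $1\leq k<r$ and $|G|\geq q^{k+2}$. Then, the average of $\Delta_{k}(G)$ over all seeds is at most $4\eta$.
\end{lemma}
\begin{proof}
For $a\ne0$, denote by $p_{a}$ the distribution of $(f_{x}(a),f_{x}(a\zeta),\ldots,f_{x}(a\zeta^{k}))$ for $x$ uniform in $G$. Put $H=\lceil\eta q/r^{2}\rceil\leq q-1$ and
$$
W=\{(a,y)\mid p_{a}(y)>qH^{-k-2}\}.
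$$
Since $|W|<H^{k+2}$, there is a nonzero polynomial $Q(T,Y_{0},\ldots,Y_{k})$ over $\mathbb{F}_{q}$, of degree less than $H$ in each variable, that vanishes on $W$. For $x\in G$, the polynomial
$$
R_{x}(T)=Q(T,f_{x}(T),f_{x}(\zeta T),\ldots,f_{x}(\zeta^{k}T))
$$
has degree at most $(H-1)r^{2}<\eta q$.

We first bound the number of $x$ with $R_{x}=0$. Let $\gamma$ be a root of $T^{q-1}-\zeta$ in an extension field. Then $\gamma^{q^{i}}=\zeta^{i}\gamma$, so that $\gamma$ has degree $q-1$ over $\mathbb{F}_{q}$, and $f_{x}(\zeta^{i}\gamma)=f_{x}(\gamma)^{q^{i}}$. If $R_{x}=0$, then $f_{x}(\gamma)$ is a root of the polynomial $Q(\gamma,Y,Y^{q},\ldots,Y^{q^{k}})$ in $Y$. Because $H\leq q-1$, this polynomial is nonzero and has degree less than $q^{k+1}$. The values $f_{x}(\gamma)$ are distinct for distinct $x\in G$. Hence fewer than $q^{k+1}\leq|G|/q$ elements of $G$ have $R_{x}=0$.

For any other $x$, the point $(a,f_{x}(a),\ldots,f_{x}(a\zeta^{k}))$ lies in $W$ for at most $\eta q$ values of $a$. Let $\varepsilon_{a}$ be the mass that $p_{a}$ gives to the points $y$ with $(a,y)\in W$. The average of $\varepsilon_{a}$ is then at most $\eta q/(q-1)+1/q\leq3\eta$.

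Let $p_{a}'$ be obtained from $p_{a}$ by removing this mass. We have $p_{a}'\leq Kq^{-k-1}$, where $K=(r^{2}/\eta)^{r+1}$. By Parseval's identity, the coefficients $\widehat{p}_{a}'(\xi)=\sum_{y}p_{a}'(y)\exp(2\pi\mathrm{i}\,\xi\cdot y/q)$ satisfy $\sum_{\xi}|\widehat{p}_{a}'(\xi)|^{2}\leq K$.

The distribution of the signature is the image of $p_{a}$ under the linear map $y\mapsto(y_{i}-by_{i-1})_{i=1}^{k}$. This map is onto, and its kernel is spanned by $(1,b,\ldots,b^{k})$. By the Cauchy--Schwarz inequality, the $\ell_{1}$-distance between the image of $p_{a}'$ and the constant function of the same mass is at most
$$
\Bigl(\sum_{\xi\ne0,\ \xi\cdot(1,b,\ldots,b^{k})=0}|\widehat{p}_{a}'(\xi)|^{2}\Bigr)^{1/2}.
$$
Each $\xi\ne0$ occurs in this sum for at most $k$ values of $b$. The average of the distance over $b$ is thus at most $(rK/q)^{1/2}\leq\eta$, by \eqref{I-par}. Since $\Delta_{k}(G)$ exceeds half of this distance by at most $\varepsilon_{a}$, the lemma follows.
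\end{proof}

\section{Evaluation of traces}
\label{S-et}

We are now ready to describe the recurrence. It rests on a balance between two costs. A product of matrices that split into $q^{j}$ diagonal blocks is about $q^{2j}$ times cheaper than a full product. We can therefore afford to multiply polynomials that have about $q^{j}$ such matrices as coefficients.

\subsection{Recurrence for traces}

Let $\bm{F}$ be a polynomial in a formal variable $z$ with coefficients in $\mathbb{X}^{n\times n}$. We write $\bm{F}[d]$ for the coefficient of $z^{d}$, and $\bm{F}|_{D}$ for the sum of the terms with exponents in a set $D$. Furthermore, $\langle\bm{F}\rangle_{j}$ is obtained by replacing with $\mathbb{0}$, in every coefficient, the entries $(u,v)$ with $u\not\equiv v\pmod{q^{j}}$.

Given a seed, we define, for all $j,k\geq0$ with $j+k\leq\ell$, the sets
$$
D_{j,k}=E_{k}\cap[1,q^{j+k+5}]
$$
and the polynomials
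\begin{equation}
\bm{F}_{0,k}=\bigoplus_{d\in D_{0,k}}\bm{A}^{d}z^{d},
\qquad
\bm{F}_{j,k}=\Bigl(\langle\bm{F}_{j-1,k}\rangle_{j}\oplus\bigl(\langle\bm{F}_{j-1,k+1}\rangle_{j}\bigr)^{3}\Bigr)\Big|_{D_{j,k}},
\quad j\geq1.
\label{E-rec}
\end{equation}
An immediate induction gives
\begin{equation}
\bm{F}_{j,k}[d]\leq\bm{A}^{d}.
\label{I-sound}
\end{equation}

The main point is that, despite the deletions, almost all pieces of any given walk survive. Consider a walk $w_{0},\ldots,w_{M-1}$, and call the integers in $[0,M)$ positions. A pair of positions $x<y$ is \emph{$(j,k)$-admissible} if
\begin{enumerate}[(i)]
\item $w_{x}\equiv w_{y}\pmod{q^{j}}$;
\item $y-x\leq q^{j+k+5}$;
\item $\pi_{k}(x)$ and $\pi_{k}(y)$ differ in at most one coordinate.
\end{enumerate}
By Lemma~\ref{L-count}, such a pair has $y-x\in D_{j,k}$. We say that $\bm{F}$ \emph{covers} the pair if the entry $(w_{x},w_{y})$ of $\bm{F}[y-x]$ is not less than the weight of the walk $w_{x},\ldots,w_{y}$.

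\begin{lemma}\label{L-cover}
For any walk $w_{0},\ldots,w_{M-1}$, there exist a seed and sets $\mathcal{B}_{j,k}$, each of fewer than $M/4$ positions, such that $\bm{F}_{j,k}$ covers every $(j,k)$-admissible pair with both ends outside $\mathcal{B}_{j,k}$.
\end{lemma}
\begin{proof}
We first choose the seed, then define the sets, and finally verify the covering property.

For each $(j,k)$ with $j\geq1$ and $j+k\leq\ell$, put
$$
s=q^{k+3},
\qquad
\Lambda=q^{j+k+4}/2\leq M.
$$
Sort the positions $x$ into classes according to $w_{x}\bmod q^{j}$. List each class in increasing order, and cut it into consecutive \emph{groups} of $s$ positions, leaving fewer than $s$ positions at the end. Consecutive groups of one class are called neighbors.

The groups do not depend on the seed, and there are at most $r^{2}$ pairs $(j,k)$. By Lemma~\ref{L-ext}, we can fix a seed such that, for all these pairs,
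\begin{equation}
\sum_{G}s\Delta_{k+1}(G)\leq4r^{2}\eta M,
\label{I-seed}
\end{equation}
where the sum is over the groups for $(j,k)$.

Call a position \emph{inner} if it belongs to a group that has two neighbors, and these three groups lie in an interval of length at most $\Lambda$. In one class, the intervals spanned by triples of consecutive groups cover each point at most three times. Hence at most $3M/\Lambda$ of them are longer than $\Lambda$. Allowing for the first group, the last group and the remainder, we see that the number of positions that are not inner is at most
\begin{equation}
q^{j}(3s+3sM/\Lambda)\leq6q^{j}sM/\Lambda=12M/q.
\label{I-inner}
\end{equation}

Put $\mathcal{B}_{0,k}=\emptyset$. Let $j\geq1$, and write $\mathcal{B}'=\mathcal{B}_{j-1,k+1}$. For a group $G$, denote by $Y_{G}$ the complement of $\pi_{k+1}(G\setminus\mathcal{B}')$ in $\mathbb{F}_{q}^{k+1}$. All positions of $G$ with signatures in $Y_{G}$ belong to $\mathcal{B}'$, and so
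$$
|Y_{G}|/q^{k+1}\leq|G\cap\mathcal{B}'|/s+\Delta_{k+1}(G).
$$
Call $\sigma\in\mathbb{F}_{q}^{k}$ \emph{poor} for $G$ if $(\sigma,\tau)\in Y_{G}$ for at least half of the elements $\tau\in\mathbb{F}_{q}$. The proportion of poor vectors is at most $2|Y_{G}|/q^{k+1}$. Therefore, in a neighbor $G'$ of $G$, the number of positions $x$ such that $\pi_{k}(x)$ is poor for $G$ is at most
\begin{equation}
2|G\cap\mathcal{B}'|+2s\Delta_{k+1}(G)+s\Delta_{k+1}(G').
\label{I-poor}
\end{equation}

Let $\mathcal{B}_{j,k}$ consist of $\mathcal{B}_{j-1,k}$, of $\mathcal{B}'$, of the positions that are not inner, and of the positions $x$ such that $\pi_{k}(x)$ is poor for a neighbor of the group of $x$. We sum \eqref{I-poor} over ordered pairs of neighbors, and apply \eqref{I-seed} and \eqref{I-inner} with $12/q\leq r^{2}\eta$, to obtain
$$
|\mathcal{B}_{j,k}|\leq|\mathcal{B}_{j-1,k}|+5|\mathcal{B}_{j-1,k+1}|+25r^{2}\eta M.
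$$
By induction, $|\mathcal{B}_{j,k}|\leq5r^{2}\eta(6^{j}-1)M$. This is less than $M/4$, since $j\leq r-5$, $r^{2}\leq2^{r}$ and $\eta=16^{-r}$.

We now prove the covering property by induction on $j$. It is evident for $j=0$. Let $j\geq1$, and take a $(j,k)$-admissible pair $x<y$ outside $\mathcal{B}_{j,k}$.

If $y-x\leq q^{j+k+4}$, then the pair is $(j-1,k)$-admissible and hence covered by $\bm{F}_{j-1,k}$. By (i), it is also covered by the first summand in \eqref{E-rec}.

Suppose that $y-x>q^{j+k+4}=2\Lambda$. The vector $\pi_{k}(x)$ is not poor for the group that follows the group of $x$. Likewise, $\pi_{k}(y)$ is not poor for the group that precedes the group of $y$. Each of these conditions leaves more than half of the elements $\tau$ available, so some $\tau$ suits both. This gives positions $x',y'\notin\mathcal{B}'$ in the two groups, such that
$$
\pi_{k+1}(x')=(\pi_{k}(x),\tau),
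\qquad
\pi_{k+1}(y')=(\pi_{k}(y),\tau).
$$
As $x$ and $y$ are inner, we have $x<x'\leq x+\Lambda<y-\Lambda\leq y'<y$. All four positions belong to one class.

The signatures $\pi_{k+1}$ of $x$ and $x'$ can differ only in the last coordinate, and the same is true for $y'$ and $y$. Those of $x'$ and $y'$ differ in at most one coordinate by (iii). Thus the pairs $(x,x')$, $(x',y')$ and $(y',y)$ are $(j-1,k+1)$-admissible, and their ends lie outside $\mathcal{B}'$. They are covered by $\bm{F}_{j-1,k+1}$, and therefore by $\langle\bm{F}_{j-1,k+1}\rangle_{j}$. The cube of the last polynomial then covers $(x,y)$.

In both cases, the restriction to $D_{j,k}$ retains the exponent $y-x$, which completes the induction.
\end{proof}

The next result provides all the traces in an explicit form.

\begin{theorem}\label{T-trace}
Let $\bm{A}$ be a matrix of order $n$ over a commutative idempotent semiring. Denote by $\bm{F}^{(a,b)}$ the polynomial $\bm{F}_{\ell,0}$ given by \eqref{E-rec} for the seed $(a,b)$. Then,
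\begin{equation}
\tr\bm{A}^{m}=\bigoplus_{(a,b)}\tr\bigl(\bm{F}^{(a,b)}[m]\bigr),
\qquad
m=1,\ldots,n,
\label{E-main}
\end{equation}
and all these values are computed by a program of size $n^{3}2^{O(\log^{2/3}n)}$.
\end{theorem}
\begin{proof}
By \eqref{I-sound}, the right-hand side of \eqref{E-main} does not exceed the left-hand side.

To prove the opposite inequality, take a closed walk of length $m$, repeat it periodically to form $w_{0},\ldots,w_{M-1}$, and apply Lemma~\ref{L-cover}. Each pair $(x,x+m)$ with $0\leq x<M-m$ is $(\ell,0)$-admissible. There are at least $M/2$ such pairs, and fewer than $M/2$ of them have an end in $\mathcal{B}_{\ell,0}$. Hence one of them is covered. Its walk is a cyclic shift of the given closed walk, and has the same weight. Thus the right-hand side of \eqref{E-main} bounds the weight of every closed walk of length $m$, and so bounds their sum.

It remains to count the operations. By Lemma~\ref{L-count}, the polynomial $\bm{F}_{0,k}$ has at most $2q^{7}$ terms. Each term is found by repeated squaring, with $O(r\log q)$ matrix products.

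For $j\geq1$, the same lemma shows that $\bm{F}_{j-1,k+1}$ has at most $2q^{j+6}$ terms, and its square has at most $4q^{j+8}$ terms. The cube in \eqref{E-rec} therefore needs $O(q^{2j+14})$ products and sums of coefficients. Since $q^{j}\leq n$, each coefficient consists, after a permutation of indices, of $q^{j}$ diagonal blocks of order at most $2n/q^{j}$. One product thus costs $O(n^{3}q^{-2j})$ operations, and $\bm{F}_{j,k}$ costs $O(n^{3}q^{14})$.

With at most $r^{2}$ pairs $(j,k)$ and $q^{2}$ seeds, the total is $O(n^{3}q^{17})$.
\end{proof}

\subsection{Use of fast matrix multiplication}

The recurrence can also take advantage of algorithms that are not straight-line programs.

\begin{corollary}\label{C-fast}
Suppose that matrices of order $n$ over $\mathbb{X}$ can be multiplied in time $O(n^{3-\varepsilon})$, where $0<\varepsilon\leq1$. Then, the traces of $\bm{A},\ldots,\bm{A}^{n}$ can be found in time $n^{3-\varepsilon/2+o(1)}$.
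\end{corollary}
\begin{proof}
Membership in $E_{k}$ is tested in time $q^{O(1)}$, so all sets of exponents below are listed in time $n^{2+o(1)}$. The polynomials $\bm{F}_{0,k}$ need $q^{O(1)}$ matrix products.

The cube in \eqref{E-rec} is found with two products of the form $\bm{F}\bm{G}$. Here $\bm{F}$ has exponents in $D=D_{j-1,k+1}$, and the product has exponents in the set $D'$ of sums of two or three elements of $D$. Cut $[1,3q^{j+k+5}]$ into intervals of $q^{k+2+\lfloor j/2\rfloor}$ integers. Let $Q$ consist of the least elements of $D'$ in these intervals, and $P$ of the differences $d-c$ with $d\in D'$ and $c\in Q$ from the same interval. Put $R=D-P$. Then $D'\subseteq P+Q$. Counting the intervals and applying Lemma~\ref{L-count}, we obtain
$$
|P|,|Q|\leq q^{j/2+O(1)},
\qquad
|R|\leq q^{j+O(1)}.
$$
For $p\in P$ and $c\in Q$, we have
$$
(\bm{F}\bm{G})[p+c]=\bigoplus_{e\in R}\bm{F}[p+e]\,\bm{G}[c-e],
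$$
where absent coefficients are zero. For each of the $q^{j}$ diagonal blocks, these equalities form one matrix product. Up to factors $q^{O(1)}$, its dimensions are $nq^{-j/2}$, $n$ and $nq^{-j/2}$, and so it reduces to $q^{j/2+O(1)}$ square products of order $\lceil nq^{-j/2}\rceil$. The total time is $q^{3j/2+O(1)}(nq^{-j/2})^{3-\varepsilon}\leq q^{O(1)}n^{3-\varepsilon/2}$.
\end{proof}

Alman and Vassilevska Williams \cite{AV} solve the all-pairs shortest path problem, and hence multiply tropical matrices, in deterministic time $O(n^{2.9995})$ for polynomially bounded integer weights. In the above proof, the square matrices have order at least $\sqrt{n}$, and polynomially bounded entries remain so. For such weights, the optimal weights of closed walks of all lengths $1,\ldots,n$ are therefore found in deterministic time $O(n^{2.9998})$. The baby-step giant-step method with the same multiplication has an exponent above $3.49$.

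\section{Lower bounds}
\label{S-lb}

In this section, $\mathbb{X}=\mathbb{R}_{\max,+}$, the entries of $\bm{A}$ are real, and all formulas are written in ordinary arithmetic. The steps $\otimes$ are still called multiplications. We may assume that no step is identically $-\infty$ and that every step contributes to an output.

\subsection{Terms of a program}

We use the method of derivation trees, which goes back to Schnorr \cite{Schnorr} and Jerrum and Snir \cite{JS}, and was adapted to programs with roots by Hertrich and Stargalla \cite{HS}.

The \emph{terms} of a step are defined recursively. An entry or a constant is its own term. An addition has the terms of both arguments, a multiplication has all sums of one term from each argument, and a power has the corresponding multiples of the terms of its argument. The value of a step is the maximum of its terms. A \emph{derivation} of a term is the tree of choices that produces it.

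Each term has the form $\mathrm{const}+\sum f_{uv}a_{uv}$ with $f_{uv}\geq0$. We call $f$ its \emph{flow}, and define the degree and the divergence by
$$
|f|=\sum_{u,v}f_{uv},
\qquad
\delta(u)=\sum_{v}(f_{uv}-f_{vu}).
$$
The pair $(|f|,\delta)$ is the \emph{type} of the term. A set of arcs is identified with its indicator flow.

\begin{lemma}\label{L-type}
Suppose that every output of a program with roots is either $\lambda$ or an entry $(\bm{A}^{m})_{vv}$. Then, the following statements hold:
\begin{enumerate}
\item All terms of any one step have the same type.
\item For each cycle, the output $\lambda$ has a term whose flow is a positive multiple of the cycle.
\item Each cycle of length $m$ through $v$ is the flow of a term of $(\bm{A}^{m})_{vv}$. Every term of this output has degree $m$ and involves an arc leaving $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m=1$ for the output $\lambda$. If $a_{ij}=s+t_{i}-t_{j}$ for all $i,j$, then the output equals $ms$, and a term equals $\mathrm{const}+s|f|+\sum t_{u}\delta(u)$. As the term is at most $ms$ for all real $s,t_{1},\ldots,t_{n}$, it has degree $m$ and zero divergence.

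For any step, there are $c>0$ and $f_{0}$ such that $cf+f_{0}$ is a flow of a fixed output whenever $f$ is a flow of the step. This proves the first statement.

Now set the entries on a given cycle to $t$ and the other entries to $0$. As $t\to\infty$, the output equals $mt$, and so some term has its whole degree on the cycle. Having zero divergence, its flow is constant on the cycle, which gives the claims about cycles.

Finally, set the entries of row $v$ to $-t$ and the others to $0$. Then $(\bm{A}^{m})_{vv}\leq-t$ for all $t>0$, so every term involves that row.
\end{proof}

\subsection{Spectral radius and traces}

The first bound is a version, with roots allowed, of the classical bound for triangles \cite{Schnorr,Jukna}.

\begin{theorem}\label{T-cubic}
Any program with roots that computes the spectral radius, or the traces of $\bm{A},\ldots,\bm{A}^{n}$, has at least $n(n-1)(n-2)/3$ multiplications.
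\end{theorem}
\begin{proof}
By \eqref{E-lambda}, it suffices to consider the spectral radius. For a cycle of length $3$, take the term given by Lemma~\ref{L-type}. Descend in its derivation as long as some argument involves at least two arcs. The descent ends at a multiplication whose two chosen terms involve one arc each, and these arcs are distinct.

The divergences of the arguments determine both arcs, and hence the cycle. Since the divergences depend only on the step, different cycles lead to different multiplications.
\end{proof}

Together with Theorem~\ref{T-trace}, this shows that the least size of a program for the traces, or of a program with roots for the spectral radius, is $n^{3+o(1)}$.

\subsection{Diagonal entries}

We now show that Theorem~\ref{T-trace} does not extend to the individual summands of the traces. We need a form of the Lov\'asz local lemma \cite{EL}, which we prove by the counting method of \cite{Rosenfeld,WW}.

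Let $U_{1},\ldots,U_{m-1}$ be sets with at least $N/2$ elements each. A \emph{pattern} prescribes the values of a sequence at some $t\geq1$ positions, and has the mass $(4/N)^{t}$.

\begin{lemma}\label{L-lll}
Suppose that, in a given family of patterns, those involving any one position have total mass at most $1$. Then, some sequence $x_{1},\ldots,x_{m-1}$ with $x_{i}\in U_{i}$ contains no pattern of the family.
\end{lemma}
\begin{proof}
For a set of positions $I$, let $Z(I)$ be the number of assignments on $I$ that contain no pattern, so that $Z(\emptyset)=1$. We show by induction on $|I|$ that $Z(I)\geq(N/4)Z(I\setminus\{i\})$ for $i\in I$.

The assignments counted by $Z(I\setminus\{i\})$ have at least $(N/2)Z(I\setminus\{i\})$ extensions to $I$. A pattern on a set $J\subseteq I$ with $i\in J$ occurs in at most $Z(I\setminus J)$ of them. By induction, this number is at most $(4/N)^{|J|-1}Z(I\setminus\{i\})$. In total, at most $(N/4)Z(I\setminus\{i\})$ extensions are lost, as required.
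\end{proof}

\begin{theorem}\label{T-diag}
The least size of a program over $\mathbb{R}_{\max,+}$ that computes the entries $(\bm{A}^{m})_{vv}$ for all $m,v=1,\ldots,n$ is $\Theta(n^{7/2})$.
\end{theorem}
\begin{proof}
The upper bound is given by \eqref{E-bsgs}. Consider a program of size $S$. We show that, if $S$ is too small, then some cycle has no derivation.

Take disjoint sets $V$ and $U$ of $N=\lfloor n/2\rfloor$ nodes. We consider only the cycles $v,x_{1},\ldots,x_{m-1},v$ with $v\in V$, $m\geq2$ and distinct $x_{i}\in U$. By Lemma~\ref{L-type}, each of them is the flow of a term of $(\bm{A}^{m})_{vv}$.

All flows are now integral. Suppose that the flow of a term is a set of at least two arcs. We descend in its derivation as long as some argument has the same flow. The descent ends at a multiplication that \emph{splits} the set into two nonempty parts.

Let a multiplication split a path or cycle $y_{0},\ldots,y_{k}$, and let its first argument have degree $d$ and divergence $\delta$. Put $\chi_{i}=1$ if the arc $(y_{i-1},y_{i})$ is in the first part, and $\chi_{i}=0$ otherwise. Then $\delta(y_{i})=\chi_{i+1}-\chi_{i}$ for $0<i<k$, and summation by parts gives
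\begin{equation}
\sum_{i=1}^{k-1}i\,\delta(y_{i})=k\chi_{k}-d\equiv-d\pmod{k}.
\label{E-cong}
\end{equation}
Call the nodes other than $y_{0}$ and $y_{k}$ at which $\delta\ne0$ the \emph{terminals}. There is at least one terminal, and $\delta=\pm1$ at each. By Lemma~\ref{L-type}, the terminals, their signs and $d$ depend only on the multiplication and the ends $y_{0},y_{k}$.

A \emph{placement} is an assignment of the terminals to distinct positions among $1,\ldots,k-1$ that satisfies \eqref{E-cong}. In a placement, the position of any terminal is determined by those of the others. Multiplications that have no terminals, or have $|\delta|>1$ at a terminal, are given no placements.

\smallskip
\emph{Choice of $v$ and $m$.}
Let $\mathcal{M}_{v,m}$ be the set of multiplications reached by the above descent from the output $(\bm{A}^{m})_{vv}$, over all derivations of the cycles under consideration. Every flow of such a multiplication is a flow of this output, and hence has degree $m$ and involves an arc leaving $v$. A cycle considered for another node of $V$ avoids $v$. Therefore, the sets $\mathcal{M}_{v,m}$ are pairwise disjoint.

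For $v\in V$, $u\in U$ and $k\geq2$, let $\rho_{k}(u)$ be the number of multiplications whose type is that of a path of length $k$ from $v$ to $u$. Define $\sigma_{k}(u)$ in the same way for paths from $u$ to $v$. Each multiplication is counted at most once over all $v$, $u$, $k$ and both directions. Put $\rho_{1}(u)=\sigma_{1}(u)=N$, and denote by $\rho_{k}$ and $\sigma_{k}$ the sums over $u\in U$. We can fix $v\in V$ such that
$$
\sum_{m}|\mathcal{M}_{v,m}|+\sum_{k}(\rho_{k}+\sigma_{k})\leq T,
\qquad
T=2S/N+2N^{2}.
$$

For large $N$, there are at least $N/64$ integers $m$ with $2\leq m\leq N/32$. By Markov's inequality, one of them satisfies
\begin{equation}
|\mathcal{M}_{v,m}|\leq192T/N,
\qquad
\sum_{k=1}^{m-1}\rho_{k}\sigma_{m-k}\leq192T^{2}/N.
\label{I-m}
\end{equation}
Fix this $m$. By the same inequality, each of the sets
$$
U_{k}=\{u\in U\mid\rho_{k}(u)\leq4\rho_{k}/N,\ \sigma_{m-k}(u)\leq4\sigma_{m-k}/N\},
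\qquad
k=1,\ldots,m-1,
$$
has at least $N/2$ elements.

\smallskip
\emph{Forbidden patterns.}
We form a family of three kinds of patterns for $x_{1},\ldots,x_{m-1}$.

(a) The patterns $x_{i}=x_{j}=u$ with $i\ne j$ and $u\in U$. Their mass at one position is at most $mN(4/N)^{2}\leq1/2$.

(b) All placements, on the cycle of length $m$, of each multiplication in $\mathcal{M}_{v,m}$ that has $t\geq2$ terminals. For one multiplication, at most $tm^{t-2}$ placements involve a given position. Their mass is at most $tm^{t-2}(4/N)^{t}\leq32/N^{2}$. By \eqref{I-m}, the total mass at one position is $O(T/N^{3})$.

(c) For each $k$ and $u\in U_{k}$, the patterns composed of the following three pieces:
\begin{itemize}
\item the condition $x_{k}=u$;
\item a placement, before position $k$, of a multiplication counted by $\rho_{k}(u)$, which is omitted if $k=1$;
\item a placement, after position $k$, of a multiplication counted by $\sigma_{m-k}(u)$, which is omitted if $m-k=1$.
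\end{itemize}
The placements of one multiplication with $t$ terminals have mass at most $m^{t-1}(4/N)^{t}\leq4/N$. Hence the mass of all patterns of this kind is at most
$$
\sum_{k=1}^{m-1}\sum_{u\in U_{k}}\frac{4}{N}\cdot\frac{4\rho_{k}(u)}{N}\cdot\frac{4\sigma_{m-k}(u)}{N}
\leq\frac{1024}{N^{4}}\sum_{k=1}^{m-1}\rho_{k}\sigma_{m-k}
=O(T^{2}/N^{5}).
$$

\smallskip
\emph{Conclusion.}
Suppose that $T\leq cN^{5/2}$, where $c>0$ is a sufficiently small absolute constant and $N$ is large. Then Lemma~\ref{L-lll} gives a sequence with $x_{k}\in U_{k}$ that avoids all the patterns. By (a), it defines a cycle through $v$.

In a derivation of this cycle, some multiplication from $\mathcal{M}_{v,m}$ splits it. By (b), this multiplication has exactly one terminal $u=x_{k}$. The two parts are thus the path of length $k$ from $v$ to $u$ and the path of length $m-k$ from $u$ to $v$. The first path, unless it is a single arc, is split by a multiplication counted by $\rho_{k}(u)$. The second, unless it is a single arc, is split by a multiplication counted by $\sigma_{m-k}(u)$. The sequence therefore contains a pattern of kind (c), which is a contradiction.

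Consequently, $T>cN^{5/2}$, and so $S>cN^{7/2}/2-N^{3}$.
\end{proof}

\section{Application to optimization problems}
\label{S-ao}

We return to a linearly ordered semifield with roots, and to the two problems solved in \cite{K15}. Both arise in project scheduling, where $\bm{x}$ is the vector of start times, $\bm{A}$ holds the start-finish lags, and the largest flow time of an activity is to be minimized.

\subsection{Complexity of direct solutions}

Let $\bm{A}$ have spectral radius $\lambda>\mathbb{0}$. The first problem is to minimize, over regular vectors $\bm{x}$, the function
$$
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus c,
$$
where $\bm{q}$ is a regular vector. According to \cite{K15}, the minimum is
$$
\mu=\lambda\oplus\bigoplus_{m=1}^{n}(\bm{q}^{-}\bm{A}^{m-1}\bm{p})^{1/(m+1)}\oplus c,
$$
and the solutions are $\bm{x}=(\mu^{-1}\bm{A})^{\ast}\bm{u}$ for regular $\bm{u}$ with $\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}(\mu^{-1}\bm{A})^{\ast})^{-}$.

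The second problem is to minimize $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}$ subject to $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$, where $\Tr(\bm{B})\leq\mathbb{1}$. Its minimum is
$$
\theta=\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\tr^{1/k}(\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{k}}),
$$
and the solutions are $\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u}$ for regular $\bm{u}\geq\theta^{-1}\bm{p}\oplus\bm{g}$.

\begin{corollary}
Each of the minima $\mu$ and $\theta$ is computed from the data, with $\bm{q}^{-}$ regarded as given, by a program with roots of size $n^{3+o(1)}$. Over $\mathbb{R}_{\max,+}$, any such program has size $\Omega(n^{3})$. The generating matrices and the bounds on $\bm{u}$ take another $O(n^{3})$ operations and $O(n)$ inversions.
\end{corollary}
\begin{proof}
The vectors $\bm{A}^{m-1}\bm{p}$ are found successively in $O(n^{3})$ operations. Hence the upper bound for $\mu$ follows from \eqref{E-lambda} and Theorem~\ref{T-trace}.

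Let $\nu$ be the spectral radius of $\bm{A}\bm{B}^{\ast}$. Each summand of $\theta$ is at most $\tr^{1/k}((\bm{A}\bm{B}^{\ast})^{k})$, and so $\theta\leq\nu$. An optimal vector satisfies $\bm{B}\bm{x}\leq\bm{x}$, and thus $\bm{B}^{\ast}\bm{x}=\bm{x}$. The extremal property of the spectral radius gives
$$
\theta\geq\bm{x}^{-}\bm{A}\bm{x}=\bm{x}^{-}\bm{A}\bm{B}^{\ast}\bm{x}\geq\nu.
$$
Therefore $\theta=\nu$, and Theorem~\ref{T-trace} applies to $\bm{A}\bm{B}^{\ast}$.

All Kleene stars involved belong to matrices with $\Tr\leq\mathbb{1}$. They are computed in $O(n^{3})$ additions and multiplications by the Floyd--Warshall elimination \cite{Carre}.

Finally, both minima reduce to $\lambda$ when $\bm{p}$, $c$ and $\bm{B}$ are zero, and Theorem~\ref{T-cubic} gives the lower bound.
\end{proof}

\subsection{Numerical example}

For small $n$, we have $\ell=0$, and recurrence \eqref{E-rec} simply lists the powers. We therefore illustrate only the reduction of the constrained problem to the traces of a single matrix. For the three-activity project in \cite{K15}, over $\mathbb{R}_{\max,+}$, we have
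$$
\bm{A}=\begin{pmatrix}4&0&\mathbb{0}\\2&3&1\\1&1&3\end{pmatrix},
\qquad
\bm{B}^{\ast}=\begin{pmatrix}0&-2&1\\1&0&2\\-1&-3&0\end{pmatrix},
\qquad
\bm{A}\bm{B}^{\ast}=\begin{pmatrix}4&2&5\\4&3&5\\2&1&3\end{pmatrix}.
$$
The first three powers of $\bm{A}\bm{B}^{\ast}$ have the traces $4$, $8$ and $12$. In ordinary notation, $\theta=\max(4,8/2,12/3)=4$, which agrees with the minimum flow time found there.

\end{document}
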